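\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,boxed,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On the Complexity of Approximating R\'enyi Divergences from Few Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the R\'enyi divergence $D_\alpha(p\parallel q)$ to a known distribution $q$ can be estimated when there are too few samples from $p$ for a precise estimate. For every finite positive order $\alpha\neq1$, every $q$ and every sample size, we give the minimax error in closed form, up to an additive constant depending only on $\alpha$. Earlier tight bounds concern uniform $q$ and bounded error.

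The formula follows from a general theorem. For every sum $\sum_iF_i(p_i)$ of nondecreasing doubling functions, the best approximation factor achievable from $n$ samples equals, up to a constant, the gap between the summands and their envelopes by monomials of integer degree. Damped collision counts attain this factor, and no estimator does better. The same holds for testing at each individual threshold.

As a consequence, $f$-divergences with a doubling generator obey a dichotomy. For uniform $q$ on $k$ symbols, approximating $1+D_f(p\parallel q)$ within a constant factor takes $\Theta(k^{1-1/m})$ samples if $z+f(z)$ grows like an integer power $z^m$, and $\Theta(k/\log k)$ samples in every other case.
\end{abstract}

\section{Introduction}

\subsection{R\'enyi Divergences in Undersampled Anomaly Detection}

An anomaly detector holds a profile $q$ of normal behavior, receives samples from the current distribution $p$, and raises an alarm when a divergence between the two is large. Motivated by this use of R\'enyi divergences in network monitoring, Skorski~\cite{Sko17} asked how many samples are needed to estimate $D_\alpha(p\parallel q)$ when $q$ is known. He showed that the cost is driven by the small probabilities of $q$. He also argued that lower bounds should cover every accuracy, and not only very fine ones.

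Fine accuracy is expensive. For uniform $q$ on $k$ symbols, where the task is to estimate R\'enyi entropy, an integer order $\alpha>1$ costs $\Theta(k^{1-1/\alpha})$ samples and a non-integer one costs $\Theta(k/\log k)$~\cite{AOST17,Wan26,AK26}. A detector that watches a large alphabet over a short window has far fewer samples. It may also not need fine accuracy, since a concentrated attack can move the divergence by a constant fraction of $\log k$. This leads to two questions.
\begin{enumerate}
\item Given $q$ and an arbitrary number $n$ of samples, how well can $D_\alpha(p\parallel q)$ be estimated, and how large must an anomaly be in order to be noticed?
\item Are there divergences, other than those of integer order, that are cheap to approximate?
\end{enumerate}
We answer both by determining the best approximation factor for a large class of additive properties.

\subsection{Our Contribution and Related Works}

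\paragraph{The optimal error for every reference and every sample size}
Write $\alpha=m+\theta$, where $m=\lfloor\alpha\rfloor$. Let $a_0=1$ if $\alpha>1$ and $a_0=(\min_iq_i)^{1-\alpha}$ if $\alpha<1$, and put
\begin{align}\label{eq:psi}
v_i=\frac{q_i^{1-\alpha}}{a_0\,n^\alpha},\qquad
\Psi(v)=\begin{cases} v/\ln^\alpha(e/v), & 0<v\leqslant1,\\ v^{(m+1)/(1-\theta)}, & v\geqslant1.\end{cases}
\end{align}
We prove that the minimax error of estimating $D_\alpha(p\parallel q)$ from $n$ samples is
\begin{align}\label{eq:main}
\frac{\ln R}{2|\alpha-1|}+O_\alpha(1),\qquad\text{where}\qquad R=1+\max_iv_i+\Big(\sum_i\Psi(v_i)\Big)^{\theta(1-\theta)/\alpha}.
\end{align}
For $\alpha>1$ we also find the smallest detectable anomaly at each alarm threshold (Corollary~\ref{cor:alarm}).

To our knowledge this is new even for R\'enyi entropy, where a non-integer order passes through up to three regimes (Table~\ref{table:summary}). For example, $k^{3/5}$ samples determine the entropy of order $\frac52$ up to $\frac1{30}\ln k+O(1)$. With $\sqrt k$ samples, the entropy of order $\frac32$ is determined up to $\frac18\ln k-\frac14\ln\ln k+O(1)$. Neither bound can be improved.

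\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}
\hline
Order & Number of samples & Optimal factor $R$, up to constants\\ \hline
$\alpha>1$ & $1\leqslant n\leqslant k^{1-1/m}$ & $k^{\alpha-1}/n^\alpha$\\ \hline
$\alpha>1$ & $k^{1-1/m}\leqslant n\leqslant k^{1-1/\alpha}$ & $(k^m/n^{m+1})^\theta$\\ \hline
$\alpha>1$ & $n\geqslant k^{1-1/\alpha}$ & $1+\big(k/(n\ln(en^\alpha k^{1-\alpha}))\big)^{\theta(1-\theta)}$\\ \hline
$\alpha<1$ & $n\geqslant1$ & $1+\big(k/(n\ln(en))^\alpha\big)^{1-\alpha}$\\ \hline
\end{tabular}
\vspace{4pt}
\caption{Formula \eqref{eq:main} for uniform $q$ on $k$ symbols. The minimax error is $\ln R/(2|\alpha-1|)+O_\alpha(1)$.}
\label{table:summary}
\end{table}

\paragraph{Collision counting is optimal for all regular properties}
Our main result applies to any sum $F(p)=\sum_iF_i(p_i)$ of nondecreasing doubling functions. The summands may differ between symbols and need not be smooth or convex. We attach to each summand a \emph{collision envelope}, which in log-log coordinates is a convex polygon with integer slopes. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the best approximation factor is, up to a constant, the gap between the summands and their envelopes. The constant depends only on the doubling exponent. The optimal test is Algorithm~\ref{alg:alarm}, a damped version of the falling-power estimator of~\cite{AOST17,Sko17}.

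\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{a $d$-regular property $F$, a threshold $a$, and $n$ samples from $p$}
\KwOut{``alarm'' or ``no alarm''}
$\varphi_i(x)\gets F_i(x/n)/a+x/n$ for all $i$\;
choose $s_i>0$ with $\sum_is_i=1$ and $\max_i\Gamma(\varphi_i,s_i)\leqslant2\rho(a)$ \tcc*{Definition~\ref{def:gap}}
draw $n'\sim\Poi(n/10)$ and let $N_i$ count symbol $i$ in the first $\min(n,n')$ samples\;
$U\gets\sum_iU_{\varphi_i,s_i}(N_i)$ \tcc*{damped collisions, see \eqref{eq:U}}
$V\gets\sum_i\varphi_i(N_i)\,\mathbf 1\{N_i\geqslant d\}$ \tcc*{frequent symbols}
\Return{``alarm'' if and only if $\max(U,V)>C_0$} \tcc*{$C_0$ depends only on $d$}
\caption{Deciding whether $F(p)\leqslant a$ or $F(p)\gg a\rho(a)$}\label{alg:alarm}
\end{algorithm}

\paragraph{Only integer orders are cheap}
Among $f$-divergences with a doubling generator, the second question has a negative answer. Suppose that $q$ is uniform and that $1+D_f$ can be approximated within \emph{some} constant factor from $o(k/\log k)$ samples. Then $1+D_f$ is within a constant factor of the power sum $\sum_ip_i^mq_i^{1-m}$ for an integer $m$ (Corollary~\ref{cor:dichotomy}). No intermediate complexity, such as $k^{0.6}$ or $k/\log^2k$, can occur.

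\paragraph{Related works}
For uniform $q$, Acharya et al.~\cite{AOST17} discovered the difference between integer and non-integer orders. For small errors, Wang~\cite{Wan26} settled the sample complexity of each non-integer order, and Sk\'orski~\cite{Sko26} settled integer orders uniformly in all parameters. Obremski and Skorski~\cite{OS17} gave integer-order bounds that depend on the entropy in place of the alphabet size.

The closest work is by Adibi and Krysta~\cite{AK26}. They take uniform $q$, fix an error $\delta<\frac12$, and let the order $\alpha>1$ vary with $k$. Their rate involves $\exp\big(-2\delta(\alpha-1)/(\theta(1-\theta))\big)$, so the exponent $\theta(1-\theta)$ in the third row of Table~\ref{table:summary} already appears there. Their constants depend on $\delta$, and growing errors are not covered. They also obtain the two rates $k^{1-1/r}$ and $k/\log k$ for sums $\sum_ih(p_i)$, assuming that $h(x)\sim cx^r$ at zero. Our dichotomy assumes no power law, and derives one from the existence of a cheap estimator. These works remain sharper than ours for errors below the constant in~\eqref{eq:main}.

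General theories of property estimation mostly concern additive error~\cite{VV11,PW19}, or symmetric properties that are continuous in total variation~\cite{Val11}. R\'enyi divergences on large alphabets lack this continuity. Multiplicative approximation has been studied for particular properties, notably Shannon entropy~\cite{BDKR05,Val11} and support size~\cite{CCMN00,RRSS09}. Our second question is in the spirit of~\cite{DKW18}, which asks which distances are sublinearly testable, and of the zero-one laws for data streams~\cite{BO10}.

\subsection{Our Techniques}

If $N$ is Poisson with mean $\lambda$, the falling power $N^{\underline r}$ estimates $\lambda^r$ without bias, but it gives frequent symbols too much weight. For the upper bound we replace $\lambda^r$ by an entire function that behaves like $\min(1,\lambda/\tau)^r$ and is band-limited in $\sqrt\lambda$. The second moment of its unbiased estimator exceeds the mean by a factor $O(e^{1/(2\tau)})$. Estimating a trigonometric or polynomial approximant without bias is a standard idea~\cite{LNS99,JVHW15,WY16}. Our approximants are nonnegative and accurate only up to constant factors, so they can be added together freely.

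Lower bounds in this area usually match the moments of two priors exactly~\cite{RRSS09,WY16}. We show that finitely many moment \emph{inequalities} suffice. If the envelope lies far below a summand at some point, then for each $r$ the $r$-fold collisions produced at that point can be produced much more cheaply elsewhere. An interpolation formula turns this domination into near equality of two Poisson mixtures. Wang~\cite{Wan26} used Lagrange interpolation at square nodes to separate one fractional moment while keeping the high moments bounded. Lemma~\ref{lem:interp} uses infinitely many such nodes, and reproduces an arbitrary bounded sequence of moments.

\subsection{Organization}

Section~\ref{sec:prelim} defines regular properties and their envelopes. Section~\ref{sec:upper} states the upper bound. Section~\ref{sec:lower} states the matching lower bound and derives the results on divergences. Section~\ref{sec:conclusion} concludes. The two theorems and Lemma~\ref{lem:power} are proved in the appendices.

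\section{Preliminaries}\label{sec:prelim}

The alphabet is $\{1,\ldots,k\}$, the reference $q$ has full support, and $n\geqslant1$. Logarithms are natural and $z^{\underline j}=z(z-1)\cdots(z-j+1)$. We read $e^{-1/x}$ as $0$ at $x=0$. Algorithms may be randomized. Unless stated otherwise, constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the integer $d$ below, or only on $\alpha$ or $f$ in statements about a particular divergence.

\begin{definition}[R\'enyi divergence and power sums]
For $0<\alpha<\infty$ with $\alpha\neq1$, let $M_\alpha(p)=\sum_ip_i^\alpha q_i^{1-\alpha}$ and $D_\alpha(p\parallel q)=\frac1{\alpha-1}\ln M_\alpha(p)$.
\end{definition}

\begin{definition}[Regular properties]
Let $d\geqslant1$ be an integer. A function $\varphi:[0,\infty)\to[0,\infty)$ is \emph{$d$-regular} if it is continuous and nondecreasing, $\varphi(0)=0<\varphi(1)$, and
\begin{align*}
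\varphi(tx)\leqslant t^d\varphi(x)\qquad\text{for all }t\geqslant1,\ x\geqslant0.
\end{align*}
A \emph{$d$-regular property} is a sum $F(p)=\sum_iF_i(p_i)$ of $d$-regular functions. We write $a_0=\min_pF(p)>0$.
\end{definition}

The power sum $M_\alpha$ is regular with $d=\lfloor\alpha\rfloor+1$. Its minimum is the number $a_0$ used in~\eqref{eq:psi}, by Jensen's inequality for $\alpha>1$ and by $p_i^\alpha\geqslant p_i$ for $\alpha<1$. Other examples are the capped support size $\sum_i\min(1,kp_i)$ and one plus the Shannon entropy, $\sum_ip_i\ln(e/p_i)$, with the summands kept constant beyond $1$.

\begin{remark}[$f$-divergences]\label{rem:f}
Let $f:[0,\infty)\to[0,\infty)$ be convex with $f(1)=0$, and let $D_f(p\parallel q)=\sum_iq_if(p_i/q_i)$. Nonnegativity is only a normalization, as subtracting a supporting line at $1$ does not change $D_f$. Call $f$ \emph{doubling} if $f(2z)=O(f(z))$ as $z\to\infty$. In that case $g(z)=z+f(\max(z,1))$ is convex and increasing, and $g(2z)\leqslant d\,g(z)$ for some integer $d$ and all $z$. Convexity gives $zg'(z)\leqslant g(2z)\leqslant d\,g(z)$, and integration shows that $g$ is $d$-regular. The regular property $F^f(p)=\sum_iq_ig(p_i/q_i)$ has $a_0=1$ and satisfies $F^f\leqslant1+D_f\leqslant(1+f(0))F^f$.
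\end{remark}

\begin{definition}[Optimal factors]\label{def:factors}
Fix $F$ and $n$. Let $R^*$ be the infimum of all $R\geqslant1$ for which an estimator $\hat F$ using $n$ samples satisfies $\hat F\leqslant F(p)\leqslant R\hat F$ with probability at least $\frac23$, for every $p$. Let $B^*(a)$ be the infimum of all $B>1$ for which a test using $n$ samples distinguishes $F(p)\leqslant a$ from $F(p)\geqslant Ba$ with error probability at most $\frac13$.
\end{definition}

Comparing $\hat F$ with $a$ shows that $R^*\geqslant B^*(a)$ for every $a$. Taking logarithms and centering the interval, the minimax additive error for $D_\alpha$ at confidence $\frac23$ is exactly $\ln R^*/(2|\alpha-1|)$, where $F=M_\alpha$.

\begin{definition}[Collision envelope]\label{def:env}
For a $d$-regular $\varphi$, a slack $0<s\leqslant1$ and $r=0,\ldots,d$, put
\begin{align}\label{eq:c}
c_r=\min\Big\{1,\ \inf_{0<x\leqslant1}\frac{\varphi(x)+s+e^{-1/x}}{x^r}\Big\}.
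\end{align}
The envelope of $\varphi$ and its gap are
\begin{align*}
P(y)=\max_{0\leqslant r\leqslant d}c_ry^r,\qquad \Gamma(\varphi,s)=\sup_{0<y\leqslant1}\frac{\varphi(y)}{P(y)}.
\end{align*}
\end{definition}

Note that $c_r\geqslant c_0=s$ and that $\Gamma(\varphi,s)$ is nonincreasing in $s$. The variable $x$ stands for the expected count of a symbol, and $c_r$ for the largest weight that a test can give to its $r$-fold collisions. The cap $c_r\leqslant1$ keeps a single collision from causing an alarm. The term $e^{-1/x}$ accounts for damping.

\begin{definition}[Collision gap of a property]\label{def:gap}
For a $d$-regular property $F$, a sample size $n$ and a threshold $a>0$, put
\begin{align*}
\varphi_i(x)=\frac{F_i(x/n)}a+\frac xn,\qquad
\rho(a)=\max\Big\{1,\ \inf_{s_i>0,\ \sum_is_i=1}\ \max_i\Gamma(\varphi_i,s_i)\Big\}.
\end{align*}
For a vector $\lambda\in[0,\infty)^k$ we write $Q(\lambda)=\sum_i\varphi_i(\lambda_i)$.
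\end{definition}

Each $\varphi_i$ is $d$-regular. Its linear term records that the total probability is bounded. For powers the gap can be evaluated, as the next lemma shows. The proof is in Appendix~\ref{app:power}.

\begin{lemma}[Envelope of a power]\label{lem:power}
Let $\alpha=m+\theta\neq1$ be positive, with $m=\lfloor\alpha\rfloor$ and $d=m+1$. Let $\varphi(x)=vx^\alpha+x/n$ with $v>0$. Put $b=(vn^\alpha)^{-1/(\alpha-1)}$ if $\alpha>1$, and $b=0$ if $\alpha<1$. Then for $0<s\leqslant1$,
\begin{align*}
1+\Gamma(\varphi,s)\lesssim1+v+\Big(\frac{\Psi(v)}{s+b}\Big)^{\theta(1-\theta)/\alpha}.
\end{align*}
The reverse inequality, up to a constant, holds if $\alpha>1$ or $v\geqslant1/(2n)$.
\end{lemma}

\section{Upper Bounds on the Approximation Factor}\label{sec:upper}

We first complete the description of Algorithm~\ref{alg:alarm}. Let $\kappa(z)=1-\sin(\sqrt z)/\sqrt z$, which is an entire function. For $1\leqslant r\leqslant2d$ and $0<\tau\leqslant1$, the \emph{damped collision count} $T_{r,\tau}$ is defined by
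\begin{align}\label{eq:T}
h(z)=\kappa\Big(\frac z{16d^2\tau}\Big)^r=\sum_{j\geqslant r}h_jz^j,\qquad T_{r,\tau}(N)=\sum_{j\geqslant r}h_jN^{\underline j}.
\end{align}
The last sum is finite for each integer $N\geqslant0$, and its first term counts $r$-fold collisions. Given $\varphi$ and $s$, we form a finite list $\mathcal L$ of triples $(w,r,\tau)$ of two kinds.
\begin{itemize}
\item[(i)] For $r=1,\ldots,d$, let $\tau_r$ be the smallest positive solution of $c_rx^r=3e^{-1/x}$, and include $(c_r\tau_r^r,r,\tau_r)$. We have $\tau_r\in(0,1)$, because $x^{-r}e^{-1/x}$ tends to $0$ at $0$ and exceeds $c_r/3$ at $1$.
\item[(ii)] Let $\chi(x)=\min(\varphi(x),e^{-1/x})$. For each integer $j$ with $s/2\leqslant2^{-j}\leqslant\chi(1)$, choose $\tau'_j\in(0,1]$ with $\chi(\tau'_j)=2^{-j}$, and include $(2^{-j},2d,\tau'_j)$.
\end{itemize}
The statistic used by the algorithm is
\begin{align}\label{eq:U}
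U_{\varphi,s}(N)=\sum_{(w,r,\tau)\in\mathcal L}w\,T_{r,\tau}(N).
\end{align}

\begin{theorem}[Damped collisions attain the collision gap]\label{thm:upper}
For every $d$-regular property and every $n$,
\begin{align*}
B^*(a)\lesssim\rho(a)\quad\text{for all }a>0,\qquad\text{and}\qquad R^*\lesssim\sup_{a\geqslant2a_0}\rho(a).
\end{align*}
The first bound is attained by Algorithm~\ref{alg:alarm}, and the second by running it at the thresholds $2a_0,4a_0,8a_0,\ldots$ on the same counts.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. As a first application, the term $e^{-1/x}$ in~\eqref{eq:c} saves a logarithmic factor for every doubling $f$.

\begin{corollary}[A common upper bound for $f$-divergences]\label{cor:klogk}
Let $f$ be doubling, let $q$ be uniform on $k\geqslant2$ symbols, and let $n\geqslant ck/\ln k$ with $c>0$. Then $1+D_f(p\parallel q)$ can be approximated within a factor depending only on $f$ and $c$.
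\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:klogk}]
We use $F^f$ from Remark~\ref{rem:f} and allow constants to depend on $c$. Since $1\leqslant F^f\leqslant g(k)$, we may assume $k\geqslant8$. Let $a\geqslant2$, $s_i=1/k$ and $\tau=2/\ln k\leqslant1$. All $\varphi_i$ equal $\varphi(x)=g(xk/n)/(ka)+x/n$, and $\varphi(\tau)\lesssim1/k$.

Consider the ratio in~\eqref{eq:c} with $r=d$. For $x\leqslant\tau$ it is at least $1/(k\tau^d)$. For $x\geqslant\tau$ it is at least $e^{-1/\tau}=k^{-1/2}\gtrsim1/(k\tau^d)$. Hence $c_d\gtrsim1/(k\tau^d)$, while $c_0=1/k$. Regularity gives $\varphi(y)\leqslant\varphi(\tau)\max(1,y/\tau)^d\lesssim P(y)$. So $\rho(a)\lesssim1$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Approximation Lower Bounds}\label{sec:lower}

The next theorem holds for all tests, whatever statistics they use. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[No test beats the collision gap]\label{thm:lower}
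For every $d$-regular property, every $n$ and every $a\geqslant2a_0$, we have $B^*(a)\gtrsim\rho(a)$.
\end{theorem}

Since $R^*\geqslant B^*(a)$, the two theorems together give the characterization.

\begin{corollary}[Optimal approximation of regular properties]\label{cor:char}
For every $d$-regular property and every $n$, with constants depending only on $d$,
\begin{align*}
B^*(a)\asymp\rho(a)\quad\text{for all }a\geqslant2a_0,\qquad\text{and}\qquad R^*\asymp\sup_{a\geqslant2a_0}\rho(a).
\end{align*}
\end{corollary}

We now specialize it to divergences.

\begin{corollary}[Minimax error for R\'enyi divergences]\label{cor:renyi}
For every $0<\alpha<\infty$ with $\alpha\neq1$, every $q$ and every $n$, the minimax error of estimating $D_\alpha(p\parallel q)$ at confidence $\frac23$ is given by~\eqref{eq:main}.
\end{corollary}

\begin{corollary}[Smallest detectable anomaly]\label{cor:alarm}
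Let $\alpha>1$ and $t\geqslant\ln2/(\alpha-1)$, and put $v_{i,t}=(e^tq_i)^{1-\alpha}n^{-\alpha}$. The infimum of the gaps $\omega>0$ for which $n$ samples distinguish $D_\alpha(p\parallel q)\leqslant t$ from $D_\alpha(p\parallel q)\geqslant t+\omega$ is
\begin{align*}
\frac1{\alpha-1}\ln\bigg(1+\max_iv_{i,t}+\max_{S\neq\emptyset}\Big(\frac{\sum_{i\in S}\Psi(v_{i,t})}{1+e^t\sum_{i\in S}q_i}\Big)^{\theta(1-\theta)/\alpha}\bigg)+O_\alpha(1),
\end{align*}
where $S$ ranges over subsets of the alphabet.
\end{corollary}

For uniform $q$ and $t\leqslant\ln k$, the expression under the logarithm is of the order given in Table~\ref{table:summary} with $k$ replaced by $ke^{-t}$. So the difficulty is governed by the entropy threshold $\ln k-t$, as was known for integer orders~\cite{OS17}.

\begin{corollary}[Dichotomy for $f$-divergences]\label{cor:dichotomy}
Let $f$ be doubling, let $q$ be uniform on $k$ symbols, and let $(n_k)_{k\geqslant2}$ be positive integers. Then $1+D_f(p\parallel q)$ can be approximated from $n_k$ samples within a factor bounded independently of $k$ if and only if
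\begin{itemize}
\item $n_k=\Omega(k^{1-1/m})$, in the case that $z+f(z)\asymp z^m$ as $z\to\infty$ for an integer $m\geqslant1$;
\item $n_k=\Omega(k/\ln k)$, in every other case.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollaries~\ref{cor:renyi} and~\ref{cor:alarm}]
For $F=M_\alpha$ we have $\varphi_i(x)=v_i(a)x^\alpha+x/n$, where $v_i(a)=q_i^{1-\alpha}/(an^\alpha)$. The number $b$ of Lemma~\ref{lem:power} equals $b_i=q_ia^{1/(\alpha-1)}$ for $\alpha>1$ and $b_i=0$ for $\alpha<1$. Write $\Psi_i=\Psi(v_i(a))$ and
\begin{align*}
\Lambda(a)=\max_{S\neq\emptyset}\frac{\sum_{i\in S}\Psi_i}{1+\sum_{i\in S}b_i}.
\end{align*}
For any admissible slacks, summing over $S$ shows that $\max_i\Psi_i/(s_i+b_i)\geqslant\Lambda(a)$. Conversely, let $s_i^0=\max(0,\Psi_i/\Lambda(a)-b_i)$. Taking $S=\{i:s_i^0>0\}$ shows that $\sum_is_i^0\leqslant1$. Hence there are admissible slacks $s_i\geqslant s_i^0/2$, and they satisfy $\max_i\Psi_i/(s_i+b_i)\leqslant2\Lambda(a)$. Lemma~\ref{lem:power} now gives
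\begin{align}\label{eq:rho}
\rho(a)\lesssim1+\max_iv_i(a)+\Lambda(a)^{\theta(1-\theta)/\alpha}.
\end{align}
The two sides are comparable for every $a$ if $\alpha>1$. If $\alpha<1$ they are comparable at $a=2a_0$, since there $v_i(a)\geqslant1/(2n^\alpha)\geqslant1/(2n)$.

Corollary~\ref{cor:alarm} follows from Corollary~\ref{cor:char} with $a=e^{(\alpha-1)t}$. For Corollary~\ref{cor:renyi}, note that $\Psi$ is increasing, so the right side of~\eqref{eq:rho} is nonincreasing in $a$. Therefore $R^*$ is comparable to its value at $a=2a_0$. At that point $\sum_ib_i=O(1)$, $v_i(a)=v_i/2$ and $\Psi(v_i/2)\asymp\Psi(v_i)$. This proves $R^*\asymp R$, with $R$ as in~\eqref{eq:main}.

To obtain Table~\ref{table:summary}, put $v_i=k^{\alpha-1}/n^\alpha$ for $\alpha>1$ and $v_i=n^{-\alpha}$ for $\alpha<1$. If $\alpha>1$ and $v_i\geqslant1$, the last term of $R$ equals $(k^m/n^{m+1})^\theta$, which is at least $v_i$ exactly when $n\geqslant k^{1-1/m}$. The remaining rows use the first branch of $\Psi$.
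\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
In the first case $g(z)\asymp z+z^m$ on $[0,\infty)$. If $m=1$, then $F^f\asymp1$ and the claim is trivial. If $m\geqslant2$, then $F^f\asymp M_m$, and Corollary~\ref{cor:renyi} gives $R^*\asymp1+k^{m-1}/n^m$.

In the second case sufficiency is Corollary~\ref{cor:klogk}. For necessity, suppose that $R^*$ stays bounded along a subsequence on which $Z_k=k/(n_k\ln k)\to\infty$. By Theorem~\ref{thm:lower} with $a=2$, there is a constant $B$ such that each such $k$ has admissible slacks with all gaps at most $B$. All $\varphi_i$ equal one function $\varphi$, and some slack is at most $1/k$. Hence $\Gamma(\varphi,1/k)\leqslant B$.

Let $P$ be the envelope with slack $1/k$, and substitute $x=zn_k/k$. Then $k\varphi(x)=g(z)/2+z$, and $kP(x)=\max_{r\leqslant d}b_{r,k}z^r$ for some $b_{r,k}\geqslant0$. For $z\leqslant Z_k$ we have $x\leqslant1/\ln k$ and so $ke^{-1/x}\leqslant1$. For large $k$, the bounds $\varphi/B\leqslant P\leqslant\varphi+1/k+e^{-1/x}$ therefore give
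\begin{align*}
\frac{g(z)}{2B}\leqslant\max_{r\leqslant d}b_{r,k}z^r\leqslant\frac{g(z)}2+z+2\qquad(0<z\leqslant Z_k).
\end{align*}
Taking $z=1$ shows that the coefficients are bounded. Along a further subsequence they converge to limits $b_r$, which satisfy the same inequalities for all $z>0$. Since $g(z)\geqslant z$, it follows that $g(z)\asymp z^m$ at infinity, where $m\geqslant1$ is the largest index with $b_m>0$. This is the first case, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to a constant, the best factor within which $n$ samples approximate any regular additive property. It is the loss incurred by replacing the summands with monomials of integer degree. For R\'enyi divergences this gives the minimax error for every reference and every sample size, up to an additive constant. For doubling $f$-divergences it shows that the integer orders are essentially the only cheap ones.

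We have not optimized the constants, which grow with $d$. The results do not cover errors below these constants, thresholds below $2a_0$, the order $\alpha=\infty$, or additive estimation at $\alpha=1$. Testing at thresholds close to $a_0$ would presumably need an envelope built from centered moments.

\begin{thebibliography}{CCMN00}
\bibitem[AK26]{AK26} A. Adibi and P. Krysta. Optimal R\'enyi and logarithmic additive functional entropy estimation. arXiv:2610.28999, 2026.
\bibitem[AOST17]{AOST17} J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Trans. Inf. Theory} 63(1), 2017.
\bibitem[BDKR05]{BDKR05} T. Batu, S. Dasgupta, R. Kumar, and R. Rubinfeld. The complexity of approximating the entropy. \emph{SIAM J. Comput.} 35(1), 2005.
\bibitem[BO10]{BO10} V. Braverman and R. Ostrovsky. Zero-one frequency laws. \emph{STOC}, 2010.
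\bibitem[CCMN00]{CCMN00} M. Charikar, S. Chaudhuri, R. Motwani, and V. Narasayya. Towards estimation error guarantees for distinct values. \emph{PODS}, 2000.
\bibitem[DKW18]{DKW18} C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? \emph{SODA}, 2018.
\bibitem[JVHW15]{JVHW15} J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inf. Theory} 61(5), 2015.
\bibitem[LNS99]{LNS99} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem[OS17]{OS17} M. Obremski and M. Skorski. Renyi entropy estimation revisited. \emph{APPROX/RANDOM}, 2017.
\bibitem[PW19]{PW19} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
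\bibitem[RRSS09]{RRSS09} S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.} 39(3), 2009.
\bibitem[Sko17]{Sko17} M. Skorski. On the complexity of estimating Renyi divergences. arXiv:1702.01666, 2017.
\bibitem[Sko26]{Sko26} M. Sk\'orski. Birthday estimators are uniformly optimal for R\'enyi entropy. arXiv:2610.28581, 2026.
\bibitem[Val11]{Val11} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40(6), 2011.
\bibitem[VV11]{VV11} G. Valiant and P. Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\bibitem[Wan26]{Wan26} Q. Wang. Settling the sample complexity of R\'enyi entropy estimation. arXiv:2610.10389, 2026.
\bibitem[WY16]{WY16} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory} 62(6), 2016.
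\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\psi_{r,\tau}(x)=\min(1,x/\tau)^r$. We analyze one damped count, then one symbol, and then the whole test.

\begin{lemma}[Damped collision counts]\label{lem:damped}
Let $1\leqslant r\leqslant2d$, $0<\tau\leqslant1$ and $N\sim\Poi(\lambda)$. Then
\begin{align*}
\E\,T_{r,\tau}(N)\asymp\psi_{r,\tau}(\lambda),\qquad \E\,T_{r,\tau}(N)^2\lesssim e^{1/(2\tau)}\psi_{r,\tau}(\lambda).
\end{align*}
\end{lemma}

\begin{proof}
Assume $\lambda>0$, as otherwise all quantities vanish. Since $\E N^{\underline j}=\lambda^j$ and the function $h$ in~\eqref{eq:T} is entire, the mean is $h(\lambda)$. On $(0,\infty)$ the ratio $\kappa(z)/\min(1,z)$ is continuous and positive, with limits $\frac16$ and $1$. This gives the first claim.

Let $X$ be a standard complex Gaussian, so that $\E X^j\bar X^l=j!\,\mathbf 1\{j=l\}$ and $|X|^2$ is exponential with mean $1$. Put $Y=\lambda+\sqrt\lambda X$. The product formula for falling powers and the binomial theorem give
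\begin{align*}
\E\,N^{\underline j}N^{\underline l}=\sum_u\binom ju\binom lu u!\,\lambda^{j+l-u}=\E\,Y^j\bar Y^l.
\end{align*}
Multiplying by $h_jh_l$ and summing yields $\E\,T_{r,\tau}(N)^2=\E|h(Y)|^2$. The interchange of sums and expectations is valid because $\sum_j|h_j||Y|^j\leqslant e^{\sqrt{|Y|/\tau}}$ is square integrable.

For complex $\zeta$ we have $|\sin\zeta/\zeta|\leqslant e^{|\operatorname{Im}\zeta|}$, and $|\kappa(\zeta^2)|\leqslant|\zeta|^2$ if $|\zeta|\leqslant1$. Hence $|\kappa(\zeta^2)|\leqslant2\min(1,|\zeta|^2)e^{|\operatorname{Im}\zeta|}$. Choose the root $\sqrt Y$ with nonnegative real part. Then
\begin{align*}
|\operatorname{Im}\sqrt Y|\leqslant|\sqrt Y-\sqrt\lambda|=\frac{\sqrt\lambda\,|X|}{|\sqrt Y+\sqrt\lambda|}\leqslant|X|.
\end{align*}
As $r\leqslant2d$, it follows that $|h(Y)|^2\leqslant4^r\min(1,|Y|/\tau)^{2r}e^{|X|/\sqrt\tau}$. Next,
\begin{align*}
\min(1,|Y|/\tau)^{2r}\leqslant\tau^{-r}(1+|X|)^{2r}\psi_{r,\tau}(\lambda).
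\end{align*}
This is trivial for $\lambda\geqslant\tau$, and follows from $|Y|\leqslant\sqrt\lambda(1+|X|)$ for $\lambda<\tau$. Finally $|X|/\sqrt\tau\leqslant\frac34|X|^2+\frac1{3\tau}$. Taking expectations, $\E|h(Y)|^2\lesssim\tau^{-r}e^{1/(3\tau)}\psi_{r,\tau}(\lambda)\lesssim e^{1/(2\tau)}\psi_{r,\tau}(\lambda)$.
\end{proof}

\begin{lemma}[One symbol]\label{lem:symbol}
Suppose that $\Gamma(\varphi,s)\leqslant B$ with $B\geqslant1$, and let $\Phi=\sum_{(w,r,\tau)\in\mathcal L}w\,\psi_{r,\tau}$. Then
\begin{itemize}
\item[(a)] $\E\,U_{\varphi,s}(N)\asymp\Phi(\lambda)$ and $\E\,U_{\varphi,s}(N)^2\lesssim\Phi(\lambda)$ for $N\sim\Poi(\lambda)$;
\item[(b)] $\Phi(x)\lesssim\varphi(x)+s$ for all $x\geqslant0$;
\item[(c)] $\varphi(x)/B\leqslant6\Phi(x)+3s$ for $0\leqslant x\leqslant1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The mean is given by Lemma~\ref{lem:damped}. Every triple satisfies $w\leqslant3e^{-1/\tau}$. Also $\sum_{\mathcal L}\sqrt w=O(1)$, since there are $d$ weights of kind (i), each at most $1$, and the other weights are distinct powers of $\frac12$. By Cauchy--Schwarz and Lemma~\ref{lem:damped},
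\begin{align*}
\E\,U_{\varphi,s}^2\leqslant\Big(\sum_{\mathcal L}\sqrt w\Big)\sum_{\mathcal L}w^{3/2}\,\E\,T_{r,\tau}^2\lesssim\sum_{\mathcal L}\sqrt{we^{1/\tau}}\;w\,\psi_{r,\tau}(\lambda)\lesssim\Phi(\lambda).
\end{align*}

(b) A triple of kind (i) contributes $c_r\min(x,\tau_r)^r$. For $x\leqslant\tau_r$ we have $e^{-1/x}\leqslant c_rx^r/3$, so~\eqref{eq:c} gives $c_rx^r\leqslant\frac32(\varphi(x)+s)$. Since $\varphi$ is nondecreasing, the contribution is at most $\frac32(\varphi(x)+s)$ for all $x$.

For kind (ii), regularity gives $\varphi(x)\geqslant\varphi(\tau'_j)\psi_{d,\tau'_j}(x)\geqslant2^{-j}\psi_{d,\tau'_j}(x)$. As $\psi_{2d,\tau}=\psi_{d,\tau}^2\leqslant1$, these triples contribute at most $\sum_j\min(2^{-j},2^j\varphi(x)^2)\leqslant4\varphi(x)$.

(c) Let $0<x\leqslant1$ and $1\leqslant r\leqslant d$. If $x\leqslant\tau_r$, then $c_rx^r\leqslant\Phi(x)$. If $x\geqslant\tau_r$, then $c_rx^r\leqslant3e^{-1/x}$, because $x^{-r}e^{-1/x}$ is unimodal and is at least $c_r/3$ at both ends of $[\tau_r,1]$. Therefore
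\begin{align*}
\varphi(x)/B\leqslant\min(\varphi(x),P(x))\leqslant\max(s,\Phi(x),3\chi(x)).
\end{align*}
If $\chi(x)\leqslant s$ we are done. Otherwise take $j$ with $2^{-j}<\chi(x)\leqslant2^{1-j}$. This $j$ occurs in the list, and $\tau'_j<x$ as $\chi$ is nondecreasing. So $\Phi(x)\geqslant2^{-j}\geqslant\chi(x)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Markov's inequality, $n'>n$ has probability at most $0.1$. At this cost in the error probability we may assume that the counts are independent, with $N_i\sim\Poi(\lambda_i)$ and $\lambda_i=np_i/10$. By regularity,
\begin{align*}
10^{-d}F(p)/a\leqslant Q(\lambda)\leqslant F(p)/a+1.
\end{align*}
Put $B=2\rho(a)$. By Lemma~\ref{lem:symbol}, we have $0\leqslant\E U\lesssim Q(\lambda)+1$ and $\operatorname{Var}U\lesssim\E U$.

\emph{False alarms.} For $\lambda_i>0$ we have $\varphi_i(N_i)\leqslant\varphi_i(\lambda_i)(1+N_i^d/\lambda_i^d)$, and $N_i^d\leqslant d^dN_i^{\underline d}$ when $N_i\geqslant d$. Hence $\E V\leqslant(1+d^d)Q(\lambda)$. If $F(p)\leqslant a$, then $Q(\lambda)\leqslant2$. By the inequalities of Chebyshev and Markov, we can fix $C_0$ so that an alarm then has probability at most $0.1$.

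\emph{Missed alarms.} We claim that for $L\geqslant1$,
\begin{align}\label{eq:miss}
F(p)\geqslant10^dLBa\quad\Longrightarrow\quad\Pr[\text{no alarm}]\lesssim L^{-1/(2d)}.
\end{align}
We may assume that $L$ exceeds a large constant. The hypothesis gives $Q(\lambda)\geqslant LB$.

Suppose first that the symbols with $\lambda_i\leqslant1$ contribute at least $LB/2$ to $Q(\lambda)$. Lemma~\ref{lem:symbol}(a),(c) and $\sum_is_i=1$ give $\E U\gtrsim L$. By Chebyshev's inequality, $\Pr[U\leqslant C_0]\lesssim1/L$.

Otherwise the set $I=\{i:\lambda_i>1\}$ contributes at least $LB/2$. For $i\in I$, let $A_i$ be the event $N_i\geqslant\max(d,\lambda_i/2)$. On $A_i$, symbol $i$ adds at least $2^{-d}\varphi_i(\lambda_i)$ to $V$. If $\lambda_i\geqslant8d$, then $\Pr[A_i]\geqslant1-4/\lambda_i\geqslant\frac12$. If $1<\lambda_i<8d$, then $\Pr[A_i]\geqslant\Pr[\Poi(1)\geqslant4d]\gtrsim1$. There are two cases.
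\begin{itemize}
\item Some $i\in I$ has $\varphi_i(\lambda_i)\geqslant\sqrt LB$. Every envelope is at most $1$ at the point $1$, so $\varphi_i(1)\leqslant B$, and regularity gives $\lambda_i\geqslant L^{1/(2d)}$. The event $A_i$ causes an alarm, and it fails with probability at most $4L^{-1/(2d)}$.
\item There is no such $i$. Then $\sum_{i\in I}\varphi_i(\lambda_i)\mathbf 1_{A_i}$ has mean $\gtrsim LB$, and its variance is at most $\sqrt LB$ times its mean. Hence $\Pr[V\leqslant C_0]\lesssim L^{-1/2}$.
\end{itemize}
This proves~\eqref{eq:miss}. Taking $L$ to be a large constant gives $B^*(a)\lesssim\rho(a)$.

\emph{Estimation.} Let $\bar B=2\sup_{a\geqslant2a_0}\rho(a)$. Run the test at $a=2a_0,4a_0,\ldots$, up to the first threshold that is at least $\max_pF(p)$. Let $\hat a$ be the smallest threshold without an alarm, or the last threshold if there is none.

The first threshold that is at least $F(p)$ is at most $2F(p)$, and it gives no alarm with probability at least $0.9$. By~\eqref{eq:miss} and a union bound, all thresholds below $F(p)/(10^dL\bar B)$ give an alarm, except with probability $O\big(\sum_{j\geqslant0}(2^jL)^{-1/(2d)}\big)$. This is at most $0.1$ for a large constant $L$. Including the event $n'>n$, we get $F(p)/(10^dL\bar B)\leqslant\hat a\leqslant2F(p)$ with probability at least $0.7$. The estimator $\hat F=\hat a/2$ shows that $R^*\lesssim\bar B$.
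\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For complex $z$, let $\Pi(z)=(e^{-z}z^j/j!)_{j\geqslant0}$. This is an entire function with values in $\ell_1$, and it is the Poisson law when $z\geqslant0$. Write
\begin{align*}
\Delta(z)=\Pi(z)-\Pi(0)=\sum_{r\geqslant1}z^r\Delta_r,\qquad\Delta_r\in\ell_1.
\end{align*}
The vector $\Delta_r$ is the effect of the $r$-th moment of a prior on the Poisson mixture. The next lemma reproduces any bounded combination of these effects at scale $x$, using atoms that lie mostly at the same scale.

\begin{lemma}[Interpolation]\label{lem:interp}
There is a countable set $\mathcal Z\subset(0,\infty)$, depending only on $d$, with the following property. For every $0<x\leqslant1$ and all real numbers $b_1,b_2,\ldots\in[-1,1]$, there are real numbers $(\beta_z)_{z\in\mathcal Z}$ such that
\begin{align*}
\sum_{z\in\mathcal Z}(1+z^d)|\beta_z|\lesssim1,\qquad
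\Big\|\sum_{r\geqslant1}b_rx^r\Delta_r-\sum_{z\in\mathcal Z}\beta_z\Delta(xz)\Big\|_1\lesssim e^{-1/x}.
\end{align*}
\end{lemma}

\begin{proof}
Let $W(z)=\cos(\pi\sqrt z)\prod_{l=3}^{d+3}(z-l)$. This entire function has the zero set
\begin{align*}
\mathcal Z=\{3,\ldots,d+3\}\cup\{(j+\tfrac12)^2:j=0,1,\ldots\}.
\end{align*}
All zeros are simple, none lies on the circle $|v|=2$, and $|W'(z)|\gtrsim z^{d+1/2}$ on $\mathcal Z$. Since $\sum_{z\in\mathcal Z}z^{-3/2}<\infty$, the entire functions $\ell_z(v)=W(v)/((v-z)W'(z))$ satisfy
\begin{align}\label{eq:lagr}
\sum_{z\in\mathcal Z}(1+z^d)\max_{|v|=2}|\ell_z(v)|\lesssim1.
\end{align}

Put $G(z)=\Delta(xz)$. From $\|\Pi(z)\|_1=e^{|z|-\operatorname{Re}z}$ we get $\|G(\zeta^2)\|_1\leqslant2e^{2x(\operatorname{Im}\zeta)^2}$. Let $H=1+1/x\geqslant2$, let $J$ be a large integer, and let $\Omega=\{\zeta^2:|\operatorname{Re}\zeta|<J,\ |\operatorname{Im}\zeta|<H\}$. For $|v|=2$, the residue theorem gives
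\begin{align*}
G(v)-\sum_{z\in\mathcal Z\cap\Omega}\ell_z(v)G(z)=\frac{W(v)}{2\pi\ii}\oint_{\partial\Omega}\frac{G(z)\,dz}{(z-v)W(z)}.
\end{align*}
The boundary consists of two arcs $z=\zeta^2$, on which $|dz|=2|\zeta||d\zeta|$.

On the first arc, $\zeta=J+\ii t$ with $|t|\leqslant H$. Here $|\cos\pi\zeta|\geqslant1$ and $G$ is bounded independently of $J$, so the contribution tends to $0$ as $J\to\infty$.

On the second arc, $\zeta=t+\ii H$ with $|t|\leqslant J$. Here $|\cos\pi\zeta|\geqslant\sinh\pi H$ and $|\zeta^2-v|\geqslant|\zeta|^2/2$. Moreover $|\zeta^2-l|\geqslant|\zeta|$ for each $l$, because both factors $|\zeta\pm\sqrt l|$ are at least $1$ and the larger is at least $|\zeta|$. The norm of the contribution is therefore at most a constant times
\begin{align*}
e^{2xH^2-\pi H}\int_{-\infty}^\infty|t+\ii H|^{-d-2}\,dt\lesssim e^{-1/x},
\end{align*}
where we used $2xH^2-\pi H=2x+4-\pi-(\pi-2)/x\leqslant3-1/x$. Letting $J\to\infty$, we obtain
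\begin{align*}
\Big\|G(v)-\sum_{z\in\mathcal Z}\ell_z(v)G(z)\Big\|_1\lesssim e^{-1/x}\qquad(|v|=2).
\end{align*}
The series converges uniformly on the circle, by~\eqref{eq:lagr} and because $\|G(z)\|_1\leqslant2$ for $z>0$.

Let $\ell_{z,r}$ be the $r$-th Taylor coefficient of $\ell_z$ at $0$, which is real. Cauchy's formula on the circle gives
\begin{align*}
|\ell_{z,r}|\leqslant2^{-r}\max_{|v|=2}|\ell_z(v)|,\qquad\Big\|x^r\Delta_r-\sum_z\ell_{z,r}\Delta(xz)\Big\|_1\lesssim2^{-r}e^{-1/x}.
\end{align*}
The numbers $\beta_z=\sum_{r\geqslant1}b_r\ell_{z,r}$ have both required properties.
\end{proof}

We now hide a valuable atom in a single coordinate. Write $\bar\varphi=\min(1,\varphi)$.

\begin{lemma}[Masking]\label{lem:mask}
Let $\varphi$ be $d$-regular with $\varphi(x)\geqslant x/n$ for all $x$, and suppose that $\Gamma(\varphi,s)>B\geqslant1$. Let $\eta>0$ be at most a sufficiently small constant depending on $d$. Then there are numbers $y,w\in(0,1]$ with $w\varphi(y)=sB$, and probability measures $\mu_0,\mu_1$ on $[0,\infty)$, such that
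\begin{itemize}
\item[(a)] $\int\bar\varphi\,d\mu_0\lesssim\eta s$;
\item[(b)] $\mu_1(\{y\})\geqslant\eta w$ and $\int\min(1,x/n)\,d\mu_1(x)\lesssim\eta s$;
\item[(c)] $\big\|\int\Pi\,d\mu_1-\int\Pi\,d\mu_0\big\|_1\lesssim\eta s$.
\end{itemize}
The implied constants do not depend on $\eta$.
\end{lemma}

\begin{proof}
Choose $y\in(0,1]$ with $\varphi(y)>BP(y)$, and put $w=sB/\varphi(y)$. Then
\begin{align}\label{eq:w}
wc_ry^r<s\qquad(r=0,\ldots,d).
\end{align}
The case $r=0$ gives $w<1$. The case $r=1$ gives $wy/n<s$, since $c_1\geqslant1/n$.

For $r=1,\ldots,d$, let $x_r=1$ if $c_r=1$. Otherwise let $x_r$ attain the infimum in~\eqref{eq:c}, which is possible because the ratio tends to infinity at $0$. In both cases $\bar\varphi(x_r)+s+e^{-1/x_r}\leqslant3c_rx_r^r$. Put $u_r=w(y/x_r)^r$, so that mass $u_r$ at $x_r$ has the same $r$-th moment as mass $w$ at $y$. By~\eqref{eq:w},
\begin{align}\label{eq:cost}
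u_r\big(\bar\varphi(x_r)+s+e^{-1/x_r}\big)\leqslant3s,\qquad\text{and in particular}\quad u_r\leqslant3.
\end{align}
We also have $x_d\geqslant y$. Indeed, if $x_d<y$, then $x_d<1$, so $x_d$ attains the infimum and $\varphi(x_d)\leqslant c_dx_d^d$. Regularity would then give $\varphi(y)\leqslant c_dy^d\leqslant P(y)$, contrary to the choice of $y$.

Split the Taylor series of $w\Delta(y)$ into $d$ pieces:
\begin{align*}
w\Delta(y)=\sum_{r=1}^{d-1}u_r\,x_r^r\Delta_r+u_d\sum_{j\geqslant d}\Big(\frac y{x_d}\Big)^{j-d}x_d^j\Delta_j.
\end{align*}
Since $y\leqslant x_d$, Lemma~\ref{lem:interp} applies to the $r$-th piece at scale $x_r$, for each $r$. It yields real numbers $\beta_{r,z}$ with $\sum_z(1+z^d)|\beta_{r,z}|\lesssim1$ and, by~\eqref{eq:cost},
\begin{align}\label{eq:match}
\Big\|w\Delta(y)-\sum_{r,z}u_r\beta_{r,z}\Delta(x_rz)\Big\|_1\lesssim\sum_ru_re^{-1/x_r}\lesssim s.
\end{align}

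Write $\beta^\pm=\max(\pm\beta,0)$. Let $\mu_0$ put mass $\eta u_r\beta^+_{r,z}$ at each point $x_rz$. Let $\mu_1$ put mass $\eta u_r\beta^-_{r,z}$ at each point $x_rz$, and mass $\eta w$ at $y$. Masses at coinciding points are added. In each measure they total $O(\eta)$, which is at most $1$ for small $\eta$, and the remaining mass is placed at $0$.

Claim (c) is~\eqref{eq:match} multiplied by $\eta$. Regularity gives $\bar\varphi(x_rz)\leqslant(1+z^d)\bar\varphi(x_r)$, so~\eqref{eq:cost} implies $\sum_{r,z}u_r|\beta_{r,z}|\bar\varphi(x_rz)\lesssim s$. This proves (a). It also proves (b), because $\min(1,x/n)\leqslant\bar\varphi(x)$ and $wy/n<s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $B^*(a)\geqslant1$, we may assume $\rho(a)>2$. Put $B=\rho(a)/2$, and let $\eta\leqslant\frac14$ be a small constant, to be fixed at the end.

\emph{Step 1: two priors.} We construct priors $\nu_0,\nu_1$ on vectors $\lambda\in[0,\infty)^k$ such that:
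\begin{itemize}
\item[(P1)] under $\nu_0$, with probability $1-O(\eta)$, we have $Q(\lambda)\leqslant0.3\,(4d)^{-d}$;
\item[(P2)] under $\nu_1$, with probability $1-O(\eta)$, we have $Q(\lambda)\geqslant\eta^{d+2}B$ and $\sum_i\lambda_i\leqslant n$;
\item[(P3)] the two mixtures of $\bigotimes_i\Poi(\lambda_i)$ are within $O(\eta)$ in total variation.
\end{itemize}
Suppose first that $\varphi_i(1)\geqslant\eta^2B$ for some $i$. Take $\lambda=0$ under $\nu_0$. Under $\nu_1$, take $\lambda_i=\eta$ and all other coordinates zero. The three properties hold, since $\varphi_i(\eta)\geqslant\eta^d\varphi_i(1)$.

Now suppose that $\varphi_i(1)<\eta^2B$ for all $i$. Let $\sigma_i=\sup\{s\in(0,1]:\Gamma(\varphi_i,s)>B\}$, with $\sup\emptyset=0$. If $\sum_i\sigma_i<1$, there would be admissible slacks $s_i>\sigma_i$, and they would give $\rho(a)\leqslant B$. Hence $\sum_i\sigma_i\geqslant1$. Put $s_i=\sigma_i/(2\sum_j\sigma_j)$. Then $\sum_is_i=\frac12$, and by monotonicity $\Gamma(\varphi_i,s_i)>B$ whenever $s_i>0$.

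For each $i$ with $s_i>0$, apply Lemma~\ref{lem:mask} to obtain $y_i$, $w_i$ and two measures. Let $\nu_0,\nu_1$ be the corresponding products, with $\lambda_i=0$ where $s_i=0$. Summing (c) over $i$ gives (P3).

By (a) and Markov's inequality, $\sum_i\bar\varphi_i(\lambda_i)\leqslant0.3\,(4d)^{-d}$ with $\nu_0$-probability $1-O(\eta)$. On this event no term is truncated, which gives (P1). In the same way, (b) gives $\sum_i\min(1,\lambda_i/n)<1$, and hence $\sum_i\lambda_i<n$, with $\nu_1$-probability $1-O(\eta)$.

Finally, under $\nu_1$ the variable $Y=\sum_{i:s_i>0}\varphi_i(y_i)\mathbf 1\{\lambda_i=y_i\}$ satisfies $\E Y\geqslant\eta\sum_is_iB=\eta B/2$. Its terms are independent and at most $\eta^2B$, so $\operatorname{Var}Y\leqslant\eta^2B\,\E Y$. By Chebyshev's inequality, $Q(\lambda)\geqslant Y\geqslant\eta B/4\geqslant\eta^{d+2}B$ except with probability $8\eta$. This proves (P2).

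\emph{Step 2: from intensities to distributions.} Let $p^0$ be a distribution with $F(p^0)=a_0$, and define
\begin{align*}
p(\lambda)=\frac{12np^0+\lambda}{12n+\sum_i\lambda_i}.
\end{align*}
Considering the cases $y\leqslant x/(3d)$ and $y>x/(3d)$ separately, regularity gives
\begin{align*}
F_i(x+y)\leqslant\big(1+\tfrac1{3d}\big)^dF_i(x)+(1+3d)^dF_i(y)\leqslant1.4\,F_i(x)+(4d)^dF_i(y).
\end{align*}
We have $p_i(\lambda)\leqslant p_i^0+\lambda_i/n$ and $a_0\leqslant a/2$. So on the event in (P1),
\begin{align*}
F(p(\lambda))\leqslant1.4\,a_0+(4d)^d\,a\,Q(\lambda)\leqslant a.
\end{align*}
On the event in (P2) we have $p_i(\lambda)\geqslant\lambda_i/(13n)$, and so
\begin{align*}
F(p(\lambda))\geqslant13^{-d}\sum_iF_i(\lambda_i/n)\geqslant13^{-d}a\,(Q(\lambda)-1)\geqslant B'a,\qquad B':=13^{-d}(\eta^{d+2}B-1).
\end{align*}

\emph{Step 3: the reduction.} Suppose that $B^*(a)<B'$. Then some test using $n$ samples distinguishes $F\leqslant a$ from $F\geqslant B'a$. Given independent counts with laws $\Poi(\lambda_i)$, add independent $\Poi(12np_i^0)$ counts, and list the resulting symbols in uniformly random order. Conditionally on $\lambda$ and on the length, the list is an i.i.d.\ sample from $p(\lambda)$. The length is Poisson with mean at least $12n$, so it is below $n$ with probability at most $2^ne^{-6n}<0.01$. Run the test on the first $n$ entries, and answer arbitrarily if there are fewer.

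This procedure does not use $\lambda$. By Step 2 it raises an alarm with probability at most $\frac13+0.01+O(\eta)$ under $\nu_0$, and at least $\frac23-0.01-O(\eta)$ under $\nu_1$. For a small enough $\eta=\eta(d)$ this contradicts (P3). Hence $B^*(a)\geqslant\max(1,B')\gtrsim\rho(a)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Put $\gamma=\theta(1-\theta)$, and define two scales
\begin{align*}
\xi=\Big(\frac{\max(s,b)}v\Big)^{1/\alpha},\qquad
\sigma=\begin{cases}1/\ln(e/v),&v<1,\\ v^{1/(1-\theta)},&v\geqslant1.\end{cases}
\end{align*}
Then $\Psi(v)=v\sigma^\alpha$, so the last term in the lemma is comparable to $(\sigma/\xi)^\gamma$. For $\alpha>1$, the point $x_0=(b/v)^{1/\alpha}$ satisfies $vx_0^{\alpha-1}=1/n$.

\emph{Upper bound.} Since $c_1\geqslant1/n$, the term $x/n$ contributes at most $1$ to $\Gamma$. With $x_1=(s/v)^{1/\alpha}$ we have
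\begin{align*}
\varphi(x)+s\geqslant v\max(x,x_1)^\alpha\geqslant vx_1^\theta x^m.
\end{align*}
For $\alpha>1$ we also have $\varphi(x)\geqslant vx\max(x,x_0)^{\alpha-1}\geqslant vx_0^\theta x^m$. Hence $c_m\geqslant\min(1,v\xi^\theta)$.

Next we show that $c_{m+1}\geqslant\frac12v\sigma^{\theta-1}$. If $v\geqslant1$, then $c_{m+1}=1=v\sigma^{\theta-1}$. Let $v<1$, so that $v\sigma^{\theta-1}\leqslant v\ln(e/v)\leqslant1$. For $x\leqslant2\sigma$, the ratio in~\eqref{eq:c} is at least $vx^{\theta-1}\geqslant\frac12v\sigma^{\theta-1}$. For $2\sigma\leqslant x\leqslant1$, it is at least $e^{-1/(2\sigma)}=\sqrt{v/e}\geqslant\frac12v\ln(e/v)$.

A maximum is at least a weighted geometric mean, so $P(y)\geqslant c_m^{1-\theta}c_{m+1}^\theta y^\alpha$. Therefore
\begin{align*}
\Gamma(\varphi,s)\leqslant1+\frac v{c_m^{1-\theta}c_{m+1}^\theta}\leqslant1+2\max\big(v^{1-\theta}\sigma^\gamma,\ (\sigma/\xi)^\gamma\big).
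\end{align*}
The upper bound follows, as $v^{1-\theta}\sigma^\gamma\leqslant\max(1,v)$.

\emph{Lower bound.} Taking $y=1$ gives $\Gamma\geqslant v$. So we may assume that $(\sigma/\xi)^\gamma>\max(1,v)$, and in particular that $\xi<\sigma$. Put $y=\xi^\theta\sigma^{1-\theta}\in[\xi,\sigma]$. Then $y\leqslant1$. For $v<1$ this holds because $\sigma\leqslant1$, and for $v\geqslant1$ because $vy^{\theta-1}=(\sigma/\xi)^\gamma>v$.

Let $\xi\leqslant x\leqslant\min(\sigma,1)$. Then $s\leqslant vx^\alpha$. Also $x/n\leqslant2vx^\alpha$, which follows from $x\geqslant x_0$ if $\alpha>1$, and from $v\geqslant1/(2n)$ if $\alpha<1$. Moreover $e^{-1/x}\leqslant v$ and $e^{-1/x}\lesssim x^\alpha$, so $e^{-2/x}\lesssim vx^\alpha$. Evaluating the ratio in~\eqref{eq:c} at $x/2$, we obtain
\begin{align*}
c_r\lesssim vx^{\alpha-r}\qquad(r=0,\ldots,m+1).
\end{align*}
For $r\leqslant m$ take $x=\xi$. This gives $c_ry^r\lesssim v\xi^\alpha(y/\xi)^r\leqslant v\xi^\theta y^m$. For $r=m+1$ we have $c_{m+1}\lesssim v\sigma^{\theta-1}$, by taking $x=\sigma$ if $v<1$ and from $c_{m+1}=1$ if $v\geqslant1$. So $c_{m+1}y^{m+1}\lesssim v\xi^\theta y^m$ as well. Altogether $P(y)\lesssim v\xi^\theta y^m$, and
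\begin{align*}
\Gamma(\varphi,s)\geqslant\frac{vy^\alpha}{P(y)}\gtrsim\Big(\frac y\xi\Big)^\theta=\Big(\frac\sigma\xi\Big)^\gamma,
\end{align*}
which completes the proof.
\end{proof}

\end{document}
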